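# On sparse subspace clustering under missing data: feasibility suffices at every sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when sparse subspace clustering by linear programming (SSC-LP) recovers the clusters of incomplete data from a Union of Subspaces (UoS). We treat Case I, where all points share the same few observed co-ordinates, and Case II, where each entry is observed independently with probability $p$. The subspace dimension $d$ and the number of points $N$ grow in proportion to the ambient dimension $n$. For every fixed $p\in(0,1)$, under an averaged separation condition on the subspaces, the threshold is $N=pn$. Below it the linear programs are infeasible. Above it, a spectral step applied to their solutions clusters every point correctly, although every point puts a constant fraction of its weight on wrong clusters. Case I has the analogous threshold. The results include regimes where completion and subspace identification are both impossible.

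## I. Introduction

We study sparse subspace clustering (SSC) [2] when only some entries of each data vector are observed. Wang, Aeron and Aggarwal [1] introduced SSC-LP, a variant of a method in [3], and gave sufficient conditions for its success that compare a coherence with an in-radius. They remarked that the in-radius is a worst-case quantity which does not explain the observed performance, and asked for an average-case analysis. Their experiments also indicated that clustering is easier than completion and identification.

The conditions of [1], like those of [4]–[7], certify that there are *no false connections* between clusters. For the Lasso version on random subspaces, this approach tolerates a missing fraction of order $1/d$ at constant sampling density [5], [6]. After dimensionality reduction it needs at least $d$ co-ordinates [7]. The absence of false connections is also not the actual goal. It does not imply correct clustering [8], and it was noted in [4] that clustering may succeed without it.

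In contrast to these works, we compute the limit of the whole matrix of absolute coefficients, false connections included. We show that it is a block matrix which separates the clusters at any fixed missing fraction below one. The closest result in spirit is that of Li and Gu [9], who allow false connections in a graph of thresholded inner products of complete data. There each edge depends on two points, whereas here it depends on all of them through a linear program.

We use Gaussian min–max comparison [10]–[12], a leave-one-out replacement argument as in [13], and the compressible/incompressible decomposition used in [14]. Two steps are new. One is a concentration argument that turns optimal *values* of single weighted programs into control of *all cuts* of the graph. The other is a maximum principle showing that the limit distinguishes the subspaces.

## II. Problem set-up

There are $N$ points $\mathbf X_i\in\mathbb R^n$ in $L\ge2$ clusters of sizes $N_\ell$. A point of cluster $\ell$ is $\mathbf X_i=\mathbf U^{(\ell)}\mathbf a_i$. Here $\mathbf U^{(\ell)}\in\mathbb R^{n\times d}$ is a deterministic basis, not necessarily orthonormal. The $\mathbf a_i$ are independent and uniform on the unit sphere; the proofs also cover $\mathbf a_i\sim\mathcal N(0,\mathbf I/d)$. Put
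$$\Sigma_\ell=\frac nd\,\mathbf U^{(\ell)}\mathbf U^{(\ell)\top}.$$
Point $i$ is observed on $\Omega_i\subseteq[n]$, and $\mathbf I_{\Omega_i}$ is the corresponding diagonal $0/1$ mask.

**Notation:** $\Sigma_{\ell,\Omega}$ is the principal submatrix on $\Omega$, and $\operatorname{diag}\Sigma$ is the diagonal part. The norm $\|\cdot\|$ is the Euclidean or operator norm. The numbers $L$, $p$, $\kappa\ge1$ and $\delta\in(0,1)$ are fixed, and $K$ denotes constants that may change from line to line. "W.h.p." means with probability tending to one.

### A. The Algorithm: SSC-LP

**Step 1.** For each $i$, let the $i$-th column of $\mathbf C$ be any solution of
$$\min\|\mathbf c\|_1:\quad \mathbf I_{\Omega_i}\mathbf X_i=\sum_{j}c_j\,\mathbf I_{\Omega_i}\mathbf I_{\Omega_j}\mathbf X_j,\quad c_i=0. \tag{1}$$
Let $\mathbf A=|\mathbf C|+|\mathbf C|^\top$, with diagonal degree matrix $\mathbf D$. We consider two spectral steps.

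**Step 2** (the affinity of [1]). Form the matrix of the top $L$ eigenvectors of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Cluster its rows by a constant-factor approximation to $k$-means.

**Step 2′** (a degree-discounted affinity, cf. [15]). Form the best rank-$L$ approximation of $|\mathbf C|^\top\mathbf D^{-1}|\mathbf C|$. Cluster its columns into $L$ groups by single linkage.

## III. Analysis of the algorithm

### A. Case I

Let $\Omega_i=\Omega$ for all $i$, with $m=|\Omega|\to\infty$.

**Theorem 1.** *Suppose that $\delta m\le N_\ell\le m/\delta$ and, for all $k\ne\ell$,*
$$\kappa^{-1}\mathbf I\preceq\Sigma_{\ell,\Omega}\preceq\kappa\mathbf I,\qquad \|\Sigma_{\ell,\Omega}-\Sigma_{k,\Omega}\|_F\ge\delta\sqrt m. \tag{2}$$

*(a) If $N\ge(1+\delta)m$, then w.h.p. Steps 1 and 2′ cluster every point correctly.*

*(b) If $N\le m$, then almost surely none of the programs (1) is feasible.*

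*Proof.* Part (a) is proved in Section IV. In (b), the restricted points are multiples of independent nondegenerate Gaussian vectors, so they are linearly independent. ∎

**Implications of Theorem 1:** Condition (2) forces $m\le d$, and every restricted subspace equals $\mathbb R^m$. The observed data therefore lie on no proper subspaces, and SSC-LP still separates them.

### B. Case II

Let each entry be observed independently with probability $p\in(0,1)$, and let $n\to\infty$. The following is our main result.

**Theorem 2.** *Suppose that $\delta n\le N_\ell\le n/\delta$, $\|\Sigma_\ell\|\le\kappa$, $\operatorname{diag}\Sigma_\ell\succeq\kappa^{-1}\mathbf I$ and, for all $k\neq\ell$,*
$$\|\Sigma_\ell-\Sigma_k\|_F\ \ge\ \delta\sqrt n+\kappa^2p^{-3/2}\|\operatorname{diag}(\Sigma_\ell-\Sigma_k)\|_F. \tag{3}$$

*(a) If $N\ge(1+\delta)pn$, then w.h.p. Steps 1 and 2′ cluster every point correctly.*

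*(b) If $N\le(1-\delta)pn$, then w.h.p. none of the programs (1) is feasible.*

*Proof.* Part (a) is proved in Section IV. For (b), condition on $\Omega_i$. W.h.p. all these sets have size at least $N+n/K$. Reveal the zero-filled points restricted to $\Omega_i$ one at a time, starting with point $i$. The span $E$ of the earlier ones has codimension $q\ge n/K$.

Given its mask, a new point $j$ of cluster $k$ lies in $E$ with positive probability only if $\Sigma_k^{1/2}\mathbf I_{\Omega_j}\nu=0$ for all $\nu\in E^\perp$. Choose a basis of $E^\perp$ that restricts to the identity on some $q$ co-ordinates, and fix the mask elsewhere. The columns of $\Sigma_k^{1/2}$ are nonzero, so each basis vector determines one of the remaining mask entries. The event thus has probability at most $\max(p,1-p)^q$. A union bound over $i,j$ gives linear independence. ∎

**Implications of the condition in Theorem 2:**

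1. Take orthonormal bases with $d\ge n/\kappa$ and $\operatorname{diag}\Sigma_\ell=\mathbf I+o(1)$. Then (3) only asks that $\|\mathbf U^{(\ell)\top}\mathbf U^{(k)}\|_F^2/d$ stay away from its maximum value $1$. This requirement involves no in-radius, no logarithm and no dependence on $p$. The subspaces may share 99% of their dimensions while 99% of the entries are missing.

2. By Theorem 4 below, every point puts a non-vanishing fraction of its weight on every cluster. So no condition that certifies the absence of false connections can hold in this regime.

3. The theorem allows $pn<(1-\delta)d$ together with $N_\ell<d$. Then no point can be completed even if its subspace is known, and no subspace can be identified even from complete data. This proves the separation of these problems suggested by the experiments in [1].

### C. Case III

Let the bases be independent, and either uniformly random orthonormal or with i.i.d. $\mathcal N(0,1/n)$ entries. The latter is the model simulated in [1]. Let $d/n$ have a limit in $(0,1)$, and let $N_\ell=N/L=O(n)$.

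**Theorem 3.** *Assume either Case I, with $\lim m/d\in(0,1)$ and $N\ge(1+\delta)m$, or Case II, with $N\ge(1+\delta)pn$. Then w.h.p. Step 2 misclusters $o(N)$ points and Step 2′ misclusters none.*

The proof is in Section IV.

## IV. The limiting coefficient matrix

From now on assume the hypotheses of Theorem 1(a) or 2(a). In Case I we delete the unobserved co-ordinates, write $n,\Sigma_\ell$ for $m,\Sigma_{\ell,\Omega}$, and set $p=1$.

**Theorem 4.** *Every sequence of instances has a subsequence along which $N_k/n\to\rho_k$ and the following holds. There is a deterministic $L\times L$ matrix $B$ with positive entries and pairwise distinct columns. Put $W=p\sqrt n\,|\mathbf C|$, and $\overline W_{ji}=B_{k\ell}/\rho_k$ for $j$ in cluster $k$ and $i$ in cluster $\ell$. Then w.h.p.*
$$\max_i\|We_i\|\le K\sqrt n, \tag{4}$$
$$\max_{i,k}\Big|\sum_{j\in\text{cluster }k}(W-\overline W)_{ji}\Big|=o(n), \tag{5}$$
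$$\max_{u,v\in\{\pm1\}^N}v^\top(W-\overline W)u=o(n^2). \tag{6}$$

The proof is in the Appendix, where $B$ is given by (12)–(13). It suffices to prove Theorems 1–3 along such subsequences.

*Proof of Theorems 1(a) and 2(a).* Let $D,\overline D$ be the degree matrices of $W+W^\top$ and $\overline W+\overline W^\top$. By (5), all degrees are at least $n/K$. By (6), $\sum_j|D_j-\overline D_j|=o(n^2)$. Hence
$$\sum_j\big(D_j^{-1/2}-\overline D_j^{-1/2}\big)^2\le\sum_j\big|D_j^{-1}-\overline D_j^{-1}\big|=o(1). \tag{7}$$
Put $Q=D^{-1/2}W$ and $\overline Q=\overline D^{-1/2}\overline W$. We claim that
$$\|Q-\overline Q\|=o(\sqrt n). \tag{8}$$
By (7), it suffices to bound $g^\top D^{-1/2}(W-\overline W)f$ for unit vectors $f,g$. Call a co-ordinate large if its modulus exceeds $\theta/\sqrt n$. Each vector has at most $n/\theta^2$ of these.

By (4), the large co-ordinates of $f$ contribute at most $K\sqrt n/\theta$. The set $J$ of large co-ordinates of $g$ contributes at most $K\sqrt n/\theta$ through $\overline W$. Through $W$, by Cauchy–Schwarz and (4), it contributes at most
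$$\Big(\sum_j\frac{g_j^2}{D_j}\sum_iW_{ji}\Big)^{1/2}\Big(\sum_if_i^2\sum_{j\in J}W_{ji}\Big)^{1/2}\le K\sqrt{n/\theta}.$$
The rest contributes $\theta^2o(\sqrt n)$ by (6). Letting $\theta\to\infty$ proves (8).

Now $\|Qe_i\|\le K$, and the $(L+1)$-st singular value of $Q$ is $o(\sqrt n)$. So the $i$-th column of the rank-$L$ approximation of $Q^\top Q$ is within $o(\sqrt n)$ of $Q^\top Qe_i$. Up to errors of the same order, uniformly in $i$, we have
$$Q^\top Qe_i\approx\overline Q^\top D^{-1/2}We_i\approx\overline Q^\top\overline D^{-1/2}We_i\approx\overline Q^\top\overline Qe_i .$$
The three steps use (8), (7) and (5) respectively. The last vector depends only on the cluster of $i$.

For $i,i'$ in different clusters, let $f$ be the difference of the uniform probability vectors on the two clusters. Then $\overline Qf=\overline Q(e_i-e_{i'})$. This has norm at least $1/K$, because the columns of $B$ differ. Therefore
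$$\|\overline Q^\top\overline Q(e_i-e_{i'})\|\ge\|\overline Qf\|^2/\|f\|\ge\sqrt n/K,$$
and single linkage returns the true clusters. ∎

*Proof of Theorem 3.* The spectral bounds in Theorems 1 and 2 follow from the standard extreme singular value bounds for Gaussian matrices. For orthonormal bases, write $\mathbf U=G(G^\top G)^{-1/2}$. Also $\operatorname{diag}\Sigma_\ell=\mathbf I+o(1)$.

By asymptotic freeness [16], normalized traces of words in the restricted $\Sigma_\ell$ have deterministic limits, invariant under permutations of the clusters. The off-diagonal entries of $\Sigma_\ell$ are centered with variance of order $1/n$, and different $\Sigma_\ell$ are independent. This gives (2) or (3) w.h.p. for suitable $\kappa,\delta$, and hence the claim for Step 2′.

By Lemma 5, $B$ has diagonal entries $\beta_1$ and off-diagonal entries $\beta_2<\beta_1$. By (7) and (8), $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ is within $o(1)$ in norm of a block-constant matrix. The nonzero eigenvalues of that matrix are $1$ and, with multiplicity $L-1$,
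$$\frac{\beta_1-\beta_2}{\beta_1+(L-1)\beta_2}>0.$$
By the Davis–Kahan theorem, the top $L$ eigenvectors are, after a rotation, within $o(1)$ in Frobenius norm of the normalized cluster indicators. The same then holds for the matrix of assigned $k$-means centers. Distinct rows of the indicator matrix are $\sqrt{2L/N}$ apart, so $o(N)$ points are misclustered, as in [17]. ∎

## V. Conclusions

For separated subspaces, the coefficients of SSC-LP determine the clusters as soon as its programs are feasible with a fixed margin. The sampling rate enters this threshold only through the number of equations per point. False connections are present throughout, and neither completion nor identification is needed.

The results are asymptotic, with $L$ and $p$ fixed and $d,N$ proportional to $n$. They do not cover $d=o(n)$ in Case II. For the original affinity $|\mathbf C|+|\mathbf C|^\top$ we have proved a vanishing error rate for random subspaces; exact recovery for general subspaces uses Step 2′.

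## VI. Appendix

### A. Tools and normalization

A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$, and deviates from its mean by $t$ with probability at most $2e^{-t^2/2\lambda^2}$. By Talagrand's inequality the same holds, up to absolute constants, for convex or concave $\lambda$-Lipschitz functions of independent $[0,1]$-valued variables [18].

The next lemma is Gordon's inequality [10] for the pair of processes in [12, Lemma 1], combined with the minimax theorem as in [11], [12].

**Lemma 1.** *Let $c=(c_1,\dots,c_L)$ and $\nu$ range over compact convex sets. Let $f(c,\nu)$ be continuous and convex–concave, and let $S_k$ be fixed matrices. For independent standard Gaussian $G_k,g_k,h_k$, put*
$$\Phi=\min_c\max_\nu\ f+\sum_k\langle S_k\nu,G_kc_k\rangle,$$
$$\mathcal G(c,\nu)=f+\sum_k\big(\|c_k\|\langle g_k,S_k\nu\rangle-\|S_k\nu\|\langle h_k,c_k\rangle\big).$$
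*Then $\mathbb P(\Phi<\theta)\le2^L\mathbb P(\min_c\max_\nu\mathcal G\le\theta)$ and $\mathbb P(\Phi>\theta)\le2^L\mathbb P(\max_\nu\min_c\mathcal G\ge\theta)$.*

Define
$$\Gamma_k=\Sigma_k+\tfrac{1-p}{p}\operatorname{diag}\Sigma_k .$$
In both cases $K^{-1}\mathbf I\preceq\Gamma_k\preceq K\mathbf I$.

Multiply each point by a common constant and by an independent $r_j$ with $dr_j^2\sim\chi^2_d$. This gives $\tilde{\mathbf X}_j\sim\mathcal N(0,\Sigma_k)$. Since $d\ge n/\kappa^2$, w.h.p. $\max_j|r_j-1|=o(1)$.

Fix $i$ in cluster $\ell$ and condition on $\Omega=\Omega_i$. Let $x=x_i$ be the restriction of $\tilde{\mathbf X}_i$ to $\Omega$. Let $Y=Y_i$ have columns $y_j=\mathbf I_{\Omega_j}\tilde{\mathbf X}_j/(p\sqrt n)$, $j\neq i$, restricted to $\Omega$. These vectors are independent, and $\operatorname{Cov}y_j=\Gamma_{k,\Omega}/n$. Given its mask, $y_j$ is Gaussian with covariance at most $K\mathbf I/n$. We drop the subscript $\Omega$ below.

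The vector $\hat c_i=(p\sqrt n\,\mathbf C_{ji}r_i/r_j)_j$ satisfies
$$Y_i\hat c_i=x_i,\qquad\|\hat c_i\|_1\le(1+o(1))\,\mathrm{OPT}_i,\qquad \mathrm{OPT}_i:=\min\{\|c\|_1:Y_ic=x_i\}.$$

### B. A priori bounds

**Lemma 2.** *If $|\Omega|=(p+o(1))n$, then with probability at least $1-Ke^{-n/K}$, for all $h$ and $\nu$,*
$$\|Y\|\le K,\qquad\|h\|\le K\big(\|Yh\|+\|h\|_1/\sqrt n\big),\qquad\|Y^\top\nu\|\ge\|\nu\|/K .$$

*Proof.* Given the masks, $\langle\nu,Yh\rangle$ is Gaussian with variance at most $K/n$ for unit $\nu,h$. A net gives the first bound, and also bounds each moment of $\|Y\|$.

With the stated probability, every mask meets $\Omega$ in at least $n/K$ places. Given such masks and a unit $h$, the norm $\|Yh\|$ has second moment at least $1/K$. It is $K/\sqrt n$-Lipschitz in the underlying Gaussians. So it exceeds a positive constant except with probability $e^{-n/K}$. For small $\theta$, a net of size $e^{O(\theta\log(1/\theta))n}$ extends this to all $\theta n$-sparse unit vectors. After its $\theta n$ largest entries are removed, any $h$ has norm at most $\|h\|_1/\sqrt{\theta n}$. The second bound follows.

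For unit $\nu$, the variables $\zeta_j=\sqrt n\langle y_j,\nu\rangle$ are independent. Given the mask, $\zeta_j\sim\mathcal N(0,\sigma_j^2)$, where
$$\sigma_j=\|\Sigma_k^{1/2}\mathbf I_{\Omega_j}\nu\|/p\le K,\qquad\mathbb E\sigma_j^2=\nu^\top\Gamma_k\nu\ge1/K.$$
Thus $\mathbb P(|\zeta_j|\ge1/K)\ge1/K$. Chernoff's bound and a sparse net give the third bound for all unit $\nu$ within a small distance $\theta$ of a $\theta n$-sparse vector.

For any other unit $\nu$, let $I$ be the complement of its $\theta n$ largest co-ordinates. Then $\|\nu_I\|\ge\theta$ and $\|\nu_I\|_\infty\le(\theta n)^{-1/2}$. If $p<1$, condition on the mask outside $I$. Then $\sigma_j$ is convex and $K/\sqrt n$-Lipschitz in the rest of the mask, with second moment at least $(1-p)\theta^2/(p\kappa)$. So $\sigma_j\ge1/K$ with probability $1-o(1)$. For $p=1$ this always holds.

Hence $\mathbb Ee^{-\zeta_j^2/t^2}\le Kt$ for fixed $t$ and large $n$, and so
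$$\mathbb P(\|Y^\top\nu\|\le t)\le e^n(Kt)^{N-1}.$$
A $t/K$-net of these vectors has at most $(K/t)^{|\Omega|}$ elements. Since $N-1-|\Omega|\ge n/K$, a small fixed $t$ finishes the proof. ∎

W.h.p. $\|x_i\|\le2\sqrt{\kappa n}$ for all $i$. Lemma 2 then gives feasibility, $\mathrm{OPT}_i\le Kn$ and $\|\hat c_i\|\le K\sqrt n$. This proves (4). It also shows that (5) and (6) may be proved with $|\hat c_i|$ in place of $We_i$.

### C. The limit program

Consider a word in the matrices $\Sigma_{k,\Omega},\Gamma_{k,\Omega}$. Adding one element to $\Omega$ changes it by a matrix of bounded rank and norm. By the bounded differences inequality, $n^{-1}\operatorname{tr}(\text{word})$ concentrates exponentially.

Pass to a subsequence along which all the means converge, to limits $\tau(\text{word})$, and $N_k/n\to\rho_k$. By diagonalization there are families of *typical* sets $\Omega$, over which each normalized trace converges uniformly, such that w.h.p. every $\Omega_i$ is typical.

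Let $\mathcal H$ be the Hilbert space obtained by completing the real noncommutative polynomials under $\langle a,b\rangle=\tau(a^\top b)$. The symbols $\Sigma_k,\Gamma_k$ act on $\mathcal H$ by left multiplication, with the same spectral bounds as the matrices. They generate a norm-closed algebra that is closed under square roots and inverses of positive definite elements and contains $\Sigma_k^{1/2}$. On it, $\tau$ is a positive trace with $\tau(1)=p$. Write $\|\cdot\|_2$ for the norm of $\mathcal H$.

For any $T=\sum_jb_j\Gamma_j$ with all $b_j>0$, and $k\ne\ell$, we have
$$\tau\big((\Gamma_\ell-\Gamma_k)T^{-1}(\Sigma_\ell-\Sigma_k)T^{-1}\big)>0. \tag{9}$$
For $p=1$ this is immediate from (2). For $p<1$, scale so that $\sum b_j=1$, and let $\Delta=\Sigma_\ell-\Sigma_k$. The left side is $\langle E+E',E\rangle$, where
$$E=T^{-1/2}\Delta T^{-1/2},\qquad E'=\tfrac{1-p}pT^{-1/2}(\operatorname{diag}\Delta)T^{-1/2}.$$
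Now $\frac{1-p}{p\kappa}\preceq T\preceq\frac\kappa p$. Restriction to $\Omega$ keeps an off-diagonal entry with probability $p^2$ and a diagonal one with probability $p$. So, in terms of the unrestricted matrices,
$$\|E\|_2\ge\frac{p^2}{\kappa}\limsup\frac{\|\Delta\|_F}{\sqrt n},\qquad\|E'\|_2\le\kappa\sqrt p\,\lim\frac{\|\operatorname{diag}\Delta\|_F}{\sqrt n}.$$
By (3), $\|E\|_2>\|E'\|_2$, which proves (9).

For a standard normal $H$, define
$$\Lambda_k(\xi,w)=\big(\rho_k\mathbb E(\xi|H|-w)_+^2\big)^{1/2},\qquad\Lambda_k(\xi)=\Lambda_k(\xi,1),$$
$$\pi(\xi)=\mathbb P(\xi|H|>1),\qquad\mu(\xi)=\mathbb E\big[\xi|H|-1\ \big|\ \xi|H|>1\big].$$
The function $\Lambda_k(\xi,w)$ is convex and homogeneous of degree one. For $w>0$ it is strictly convex and increasing in $\xi$, and is $o(\xi)$ as $\xi\to0$. Both $\pi$ and $\mu$ are strictly increasing; for $\mu$, use that the Gaussian mean excess decreases with the threshold. Integration by parts gives
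$$\Lambda_k\Lambda_k'=\rho_k\xi\pi,\qquad-\partial_w\Lambda_k(\xi,1)=\xi\Lambda_k'-\Lambda_k=\rho_k\pi\mu/\Lambda_k>0.$$

For $Z=(Z_0,\dots,Z_L)\in\mathcal H^{L+1}$, put $\xi_k(Z)^2=\sum_j\|\Gamma_k^{1/2}Z_j\|_2^2$. The limit program for cluster $\ell$ is
$$V_\ell=\max\ \langle\Sigma_\ell^{1/2},Z_0\rangle:\quad\langle\Gamma_k^{1/2},Z_k\rangle\ge\Lambda_k(\xi_k(Z)),\quad k\in[L]. \tag{10}$$

**Lemma 3.** *Program (10) has a bounded feasible set, a unique maximizer $Z$, and a unique vector $t$ of Lagrange multipliers, all positive. Put $\xi_k=\xi_k(Z)$, $b_k=t_k\Lambda_k'(\xi_k)/\xi_k$ and $T=\sum_kb_k\Gamma_k$. Then*
$$TZ_0=\Sigma_\ell^{1/2},\qquad TZ_k=t_k\Gamma_k^{1/2}, \tag{11}$$
$$b_k\tau(\Gamma_kT^{-1})=\rho_k\pi(\xi_k),\qquad\xi_k^2=\tau\Big(\Gamma_kT^{-1}\big(\Sigma_\ell+\sum_jt_j^2\Gamma_j\big)T^{-1}\Big). \tag{12}$$
*The positive numbers*
$$B_{k\ell}:=t_k\big(\xi_k\Lambda_k'(\xi_k)-\Lambda_k(\xi_k)\big)=b_k\mu(\xi_k) \tag{13}$$
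*satisfy $\sum_kB_{k\ell}=V_\ell$, and the columns of $B$ are distinct.*

*Proof. Boundedness.* For polynomial $Z$ and $\eta>0$, put $\Theta=\sum_jZ_jZ_j^\top+\eta$ and $O_k=\Theta^{-1/2}Z_k$. Then
$$\sum_k\|O_k\|_2^2\le p\le\frac{\sum_k\rho_k}{1+\delta},\qquad\langle\Gamma_k^{1/2},Z_k\rangle\le\tau(\Gamma_k\Theta)^{1/2}\|O_k\|_2.$$
Letting $\eta\to0$, some $k$ satisfies $\langle\Gamma_k^{1/2},Z_k\rangle\le\sqrt{\rho_k/(1+\delta)}\,\xi_k(Z)$. By density this holds for every $Z$. Since $\Lambda_k(\xi)\ge\sqrt{\rho_k}(\xi-1)$, feasibility bounds this $\xi_k(Z)$, and hence $Z$.

*Optimality conditions.* The feasible set is closed, bounded and convex, so a maximizer exists. For small $\theta>0$, the point $\theta(\Sigma_\ell^{1/2},\Gamma_1^{1/2},\dots,\Gamma_L^{1/2})$ is strictly feasible with positive value. So multipliers exist, $Z\ne0$, and all $\xi_k>0$.

Stationarity of the Lagrangian is (11). It forces $T\ne0$, so $T$ is invertible. If $t_k=0$, then $Z_k=0$, which is infeasible. So all $t_k>0$ and all constraints are tight. This gives (12). It also gives
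$$V_\ell=\langle TZ,Z\rangle-\sum_kt_k\Lambda_k(\xi_k)=\sum_kB_{k\ell}.$$

*Uniqueness.* The Lagrangian is strictly concave, so $Z$ is unique. For a second multiplier $t'$, the second equation in (11) gives $T'=(t_k'/t_k)T$ for every $k$. The first equation then forces $t'=t$.

*Distinct columns.* Suppose columns $\ell\ne\ell'$ agree, and mark the quantities for $\ell'$ by primes. Let $r=\max_kb_k'/b_k$ be attained at $k$. Then $T'\preceq rT$, so
$$b_k'\tau(\Gamma_kT'^{-1})\ge b_k\tau(\Gamma_kT^{-1}).$$
By (12), $\xi_k'\ge\xi_k$. By (13), $B_{k\ell'}\ge rB_{k\ell}$, so $r\le1$. Exchanging $\ell$ and $\ell'$ gives $b=b'$, and hence $\xi=\xi'$ and $t=t'$. Subtracting the second equations in (12) yields $\tau(\Gamma_kT^{-1}(\Sigma_\ell-\Sigma_{\ell'})T^{-1})=0$ for all $k$. This contradicts (9). ∎

For $s\in[0,\frac12]$ and $\bar v\in[-1,1]^L$, let $V_\ell(s,\bar v)$ be the value of (10) with $\Lambda_k$ replaced by
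$$\Lambda_k^{s}(\xi)=\Big(\tfrac{1+\bar v_k}2\Lambda_k(\xi,1+s)^2+\tfrac{1-\bar v_k}2\Lambda_k(\xi,1-s)^2\Big)^{1/2}.$$

**Lemma 4.** *Uniformly in $\bar v$, we have $V_\ell(s,\bar v)\ge V_\ell+s\sum_kB_{k\ell}\bar v_k-s\,\omega(s)$, where $\omega(s)\to0$ as $s\to0$.*

*Proof.* By homogeneity, the new feasible set lies in $1+s$ times the old one. So $V_\ell(s,\bar v)\le(1+s)V_\ell$. One strictly feasible point serves for all $s,\bar v$, so the multipliers $t^s$ of the new programs are bounded.

At any limit point of $t^s$ as $s\to0$, the Lagrangian of (10) is everywhere at most $V_\ell$. That limit point is therefore a multiplier of (10). By uniqueness, $t^s\to t$ uniformly in $\bar v$.

Evaluating the new Lagrangian at the old maximizer gives
$$V_\ell(s,\bar v)\ge V_\ell+\sum_kt_k^s\big(\Lambda_k(\xi_k)-\Lambda_k^s(\xi_k)\big).$$
The bracket equals $-s\bar v_k\,\partial_w\Lambda_k(\xi_k,1)+O(s^2)$. Now use (13). ∎

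**Lemma 5.** *If $\tau$ and $(\rho_k)$ are invariant under permutations of the clusters, then $B$ has a common diagonal entry $\beta_1$ and a common off-diagonal entry $\beta_2<\beta_1$.*

*Proof.* The form of $B$ follows from uniqueness. Take $\ell=1$, and write $\Lambda,\rho$ without the index. Let $V(w)$ be the value of (10) with $\Lambda(\xi,w_k)$ in the $k$-th constraint.

Suppose $(Z,t)$ satisfies (11) with tight constraints for the weights $w$, where $b_k=t_k\partial_\xi\Lambda(\xi_k,w_k)/\xi_k$. Put $B_k^w=-t_k\partial_w\Lambda(\xi_k,w_k)$. For any $Z'$ feasible for weights $w'$, equation (11), Cauchy–Schwarz, convexity and homogeneity give
$$\langle\Sigma_1^{1/2},Z_0'\rangle\le\sum_k\big(b_k\xi_k\,\xi_k(Z')-t_k\Lambda(\xi_k(Z'),w_k')\big)\le\langle w',B^w\rangle .$$
Thus
$$V(w')\le\langle w',B^w\rangle,\quad\text{with equality for }w'=w. \tag{14}$$

We now construct weights for which all $b_k=1$. Put $T=\sum_k\Gamma_k$ and $P_k=T^{-1/2}\Gamma_kT^{-1/2}$, so that $\tau(P_k)=p/L$. Choose $\xi_*$ with $\rho\pi(\xi_*)=p/L$. The nonnegative matrix $J_{kj}=\tau(P_kP_j)/\Lambda'(\xi_*)^2$ has row sums $\Lambda(\xi_*)/(\xi_*\Lambda'(\xi_*))<1$. So the system
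$$\xi_k^2=f_k+\sum_jJ_{kj}\xi_j^2,\qquad f_k=\tau(\Gamma_kT^{-1}\Sigma_1T^{-1}),$$
has a unique solution, which is positive and has $\xi_2=\dots=\xi_L$. Set $w_k=\xi_k/\xi_*$ and $t_k=\xi_k/\Lambda'(\xi_*)$, and define $Z$ by (11). Then $\xi_k(Z)=\xi_k$, $b_k=1$, and the constraints are tight. Moreover $B_k^w$ is proportional to $\xi_k$.

By symmetry, $2(f_1-f_2)$ is the left side of (9). Hence
$$(1-J_{11}+J_{12})(\xi_1^2-\xi_2^2)=f_1-f_2>0.$$
So $w_1>w_2$ and $B_1^w>B_2^w$. Put $\Delta_k=\beta_k-B_k^w$ for $k=1,2$. Applying (14) in both directions gives
$$\Delta_1+(L-1)\Delta_2\le0\le w_1\Delta_1+(L-1)w_2\Delta_2 .$$
Thus $\Delta_1\ge0\ge\Delta_2$, and $\beta_1>\beta_2$. ∎

### D. A smoothed program and its mean

Fix $\varepsilon\in(0,1)$ and weights $w=1+sv$, with $v\in\{\pm1\}^N$ and $s\in[0,\frac12]$. Let $\bar v_k$ be the mean of $v$ on cluster $k$. Constants $K_\varepsilon$ may depend on $\varepsilon$, while constants $K$ depend on neither $\varepsilon$ nor $s$.

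Let $\varrho$ vanish on $(-\infty,0]$ and satisfy $\varrho''(u)=\min(u_+,1)$. Put $\psi_j(z)=\varrho(|z|-w_j)/\varepsilon$. Then $0\le\psi_j''\le1/\varepsilon$, and $\psi_j''$ is $1/\varepsilon$-Lipschitz. Since $\varrho(u)\ge\min(u^2,u^3)/6$ for $u\geq0$, the convex conjugate $\varphi_j$ of $\psi_j$ satisfies
$$w_j|c|\le\varphi_j(c)\le w_j|c|+K\sqrt\varepsilon\,(1+c^2). \tag{15}$$

Let $\hat x$ be the projection of $x$ onto the ball of radius $2\sqrt{\kappa n}$. Define
$$F_w(x,Y)=\min_c\ \sum_j\varphi_j(c_j)+\frac{\|\hat x-Yc\|^2}{2\varepsilon}=\max_\nu\ \langle\hat x,\nu\rangle-\frac\varepsilon2\|\nu\|^2-\sum_j\psi_j(\langle y_j,\nu\rangle). \tag{16}$$
The optimizers satisfy $\hat x=\varepsilon\nu+Yc$ and $c_j=\psi_j'(\langle y_j,\nu\rangle)$. Comparing two targets gives
$$\varepsilon\big(\|\nu-\nu'\|^2+\|c-c'\|^2\big)\le\langle\hat x-\hat x',\nu-\nu'\rangle. \tag{17}$$
So, *for every $Y$*, the optimizers are odd $1/\varepsilon$-Lipschitz functions of $x$, of norm at most $K_\varepsilon\sqrt n$. Also $0\le F_w\le K_\varepsilon n$, and $F_w$ is $K_\varepsilon\sqrt n$-Lipschitz in $x$.

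**Lemma 6.** *For fixed $s,\varepsilon$, uniformly over $v$ and typical $\Omega$,*
$$\frac{\mathbb EF_w}n\ge V_\ell+s\sum_kB_{k\ell}\bar v_k-s\omega(s)-K\varepsilon-o(1),\qquad\frac{\mathbb EF_1}n\le V_\ell+K\sqrt\varepsilon+o(1).$$

*Proof. Step 1: replacing the columns.* We replace the $y_j$ one at a time by $\mathcal N(0,\Gamma_k/n)$ vectors, and show that each replacement changes $\mathbb EF_w$ by $o(1)$.

Delete the column $y$ being replaced, and call the remaining matrix $Y^\circ$. Let $F^\circ$, $\nu^\circ$ and $-R\preceq-\varepsilon\mathbf I$ be the value, maximizer and Hessian of the resulting dual problem in (16). Put $z=\langle y,\nu^\circ\rangle$, $q=y^\top R^{-1}y$, and
$$e(z,q)=\min_h\ \tfrac12h^\top Rh+\psi(z+\langle y,h\rangle)=\min_u\ \frac{u^2}{2q}+\psi(z+u).$$
The minimizer is $h=-\lambda R^{-1}y$ with $|\lambda|\le|z|/\varepsilon$. Moreover $\partial_ze=\lambda$ and $\partial_qe=-\lambda^2/2$.

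By Taylor's formula, the full dual objective at $\nu^\circ+h$ differs from $F^\circ-e(z,q)$ by at most $K_\varepsilon\sum_j|\langle y_j,h\rangle|^3$. Here the sum is over the columns of $Y^\circ$. Its gradient there is $Y^\circ r$, with $|r_j|\le K_\varepsilon\langle y_j,h\rangle^2$. Strong concavity therefore gives
$$|F_w-F^\circ+e(z,q)|\le K_\varepsilon\sum_j\big(|\langle y_j,h\rangle|^3+\|Y^\circ\|^2\langle y_j,h\rangle^4\big).$$
Given $x$ and $Y^\circ$, the variables $z$ and $\langle R^{-1}y_j,y\rangle$ are subgaussian at scales $K_\varepsilon$ and $K_\varepsilon\|Y^\circ\|/\sqrt n$. So the right side has mean at most $K_\varepsilon/\sqrt n$ under either law of $y$.

It remains to compare $\mathbb Ee(z,q)$ under the two laws, given $x$ and $Y^\circ$. Under both, $q$ has mean $\bar q=\operatorname{tr}(\Gamma_kR^{-1})/n$ and variance at most $K_\varepsilon/n$. Indeed, this variance bound holds for the Gaussian quadratic form given the mask. The conditional mean is a convex quadratic form in the mask, whose matrix is the entrywise product $(\Sigma_k\circ R^{-1})/(p^2n)$. That matrix has norm at most $K_\varepsilon/n$, so Talagrand's inequality applies. We may thus replace $q$ by $\bar q$ at a cost of $K_\varepsilon/\sqrt n$.

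Given the mask, $z\sim\mathcal N(0,\sigma^2)$ with $\sigma\le K_\varepsilon$. Here $\sigma$ is convex and $K\|\nu^\circ\|_\infty/\sqrt n$-Lipschitz in the mask. Under the Gaussian law, $z$ has variance $\bar\sigma^2=\mathbb E\sigma^2$. We have
$$\mathbb E(\sigma-\bar\sigma)^2\le2\operatorname{Var}\sigma\le K\|\nu^\circ\|_\infty^2/n.$$
By (17), each co-ordinate of $\nu^\circ$ is an odd Lipschitz function of the Gaussian $x$. Hence $\mathbb E\|\nu^\circ\|_\infty^2\le K_\varepsilon\log n$. Each replacement thus costs at most $K_\varepsilon\sqrt{\log n/n}$.

*Step 2: the lower bound.* For Gaussian columns, apply Lemma 1 conditionally on $x=\Sigma_\ell^{1/2}g_0$. Take $S_k=\Gamma_k^{1/2}/\sqrt n$ and
$$f=\sum_j\varphi_j(c_j)+\langle\hat x,\nu\rangle-\tfrac\varepsilon2\|\nu\|^2,$$
on balls of sufficiently large radius $K_\varepsilon\sqrt n$. Since $F_w/n$ is bounded, bounds in probability suffice. For uniformity it suffices to treat sequences along which $\bar v$ converges.

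Choose a strictly feasible polynomial $Z$ for the program $V_\ell(s,\bar v)$, with value within $\varepsilon$ of the optimum. Its norm is at most $K$. Evaluate it on the matrices, and put $\nu=\sum_{j=0}^LZ_jg_j$. By concentration of Gaussian quadratic forms, in probability,
$$\frac{\langle\hat x,\nu\rangle}n\to\langle\Sigma_\ell^{1/2},Z_0\rangle,\qquad\frac{\langle g_k,S_k\nu\rangle}{\sqrt n}\to\langle\Gamma_k^{1/2},Z_k\rangle,\qquad\|S_k\nu\|\to\xi_k(Z).$$
By (15), the terms of $\mathcal G(c,\nu)$ involving the block $c_k$ add up to at least
$$\|c_k\|\Big(\langle g_k,S_k\nu\rangle-\big\|(\|S_k\nu\|\,|h_k|-w)_+\big\|\Big).$$
Divided by $\sqrt n$, the bracket tends to $\langle\Gamma_k^{1/2},Z_k\rangle-\Lambda_k^s(\xi_k(Z))>0$. So w.h.p. $\min_c\mathcal G(c,\nu)\ge n(V_\ell(s,\bar v)-K\varepsilon)$. Now apply Lemmas 1 and 4.

*Step 3: the upper bound.* Take $w=1$, and take $t,\xi,b$ from Lemma 3. Define, entrywise,
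$$c_k=t_k\operatorname{sign}(h_k)(\xi_k|h_k|-1)_+/\Lambda_k(\xi_k).$$
By the law of large numbers,
$$\|c_k\|/\sqrt n\to t_k,\qquad\langle h_k,c_k\rangle/n\to b_k\xi_k,\qquad\|c_k\|_1/n\to B_{k\ell}.$$
With the matrix $T=\sum_kb_k\Gamma_k$, put $\nu^*=T^{-1}(x+\sum_kt_k\Gamma_k^{1/2}g_k)$. By (12), $\|\Gamma_k^{1/2}\nu^*\|/\sqrt n\to\xi_k$. Uniformly over the ball of $\nu$, w.h.p.
$$\mathcal G(c,\nu)\le n\big(V_\ell+K\sqrt\varepsilon+o(1)\big)+\sum_kb_k\big(\langle\Gamma_k^{1/2}\nu,\Gamma_k^{1/2}\nu^*\rangle-\sqrt n\,\xi_k\|\Gamma_k^{1/2}\nu\|\big).$$
The last sum is at most $o(n)$ by Cauchy–Schwarz. Lemma 1 finishes the proof. ∎

### E. Proof of Theorem 4

Lemma 3 supplies $B$, and (4) was proved in part B. For (6), Lemma 6 must hold for exponentially many weights at once. The key fact is that averaging over the target improves the Lipschitz constant in $Y$ from order $n$ to order $\sqrt n$.

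*Step 1: uniform concentration.* Let $\Psi_w(Y)=\mathbb E_xF_w(x,Y)$. By (17) and the Gaussian variance bound, the optimizers satisfy
$$\|\mathbb E_x\nu\nu^\top\|\le K_\varepsilon,\qquad\|\mathbb E_xcc^\top\|\le K_\varepsilon.$$
Consequently
$$\|\mathbb E_x\nu c^\top\|_F^2\le\|\mathbb E_x\nu\nu^\top\|\ \mathbb E_x\|c\|^2\le K_\varepsilon n .$$
Using the optimizer for $Y$ as a test vector for $Y+E$ gives
$$\Psi_w(Y+E)\le\Psi_w(Y)-\langle\mathbb E_x\nu c^\top,E\rangle+K_0\|E\|_F^2$$
for all $Y,E$, with $K_0=K_0(\varepsilon)$. So $\Psi_w$ is $K_\varepsilon\sqrt n$-Lipschitz in Frobenius norm, and $\Psi_w-K_0\|\cdot\|_F^2$ is concave.

Write $Y=M\circ X$, where $M$ is the $0/1$ mask and $X$ holds the scaled Gaussian points. W.h.p. all entries of $X$ are at most $\log n/\sqrt n$ in modulus. For such $X$, the function
$$M\mapsto\Psi_w(M\circ X)+K_0\sum_{r,j}X_{rj}^2M_{rj}(1-M_{rj})$$
is concave and $K_\varepsilon\log^2n$-Lipschitz on the cube. It equals $\Psi_w(Y)$ at the vertices. In addition, $\mathbb E_M\Psi_w$ is $K_\varepsilon$-Lipschitz in the Gaussians generating $X$.

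In each of the two concentration inequalities, a deviation of $n^{3/4}$ has probability at most $K\exp(-n^{3/2}/(K_\varepsilon\log^4n))$. This survives a union bound over all $i$, all $2^N$ weights, and $w=1$. So w.h.p.
$$\max_{i,w}\big|\Psi_w(Y_i)-\mathbb E[F_w\mid\Omega_i]\big|\le2n^{3/4}. \tag{18}$$

*Step 2: proof of (5).* Put $\eta=s\omega(s)+\sqrt\varepsilon$. By (18) and Gaussian concentration in $x_i$, w.h.p. the bounds of Lemma 6 hold for $F_w(x_i,Y_i)$ itself. This is simultaneous over all $i$, for $w=1$ and for the $2^L$ vectors $v$ that are constant on clusters.

By Lemma 2, a residual $r=x_i-Y_ic$ can be removed at an $\ell_1$ cost of
$$K\sqrt n\,\|r\|\le\|r\|^2/(2\varepsilon)+K\varepsilon n.$$
So $\mathrm{OPT}_i\le F_1(x_i,Y_i)+K\varepsilon n$, and
$$\|\hat c_i\|_1\le n\big(V_\ell+K\eta+o(1)\big). \tag{19}$$
On the other hand, (15) gives
$$F_w(x_i,Y_i)\le\|\hat c_i\|_1+s\langle v,|\hat c_i|\rangle+K\sqrt\varepsilon\,n. \tag{20}$$
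Combining these with the lower bound of Lemma 6,
$$\langle v,|\hat c_i|-\overline We_i\rangle\ge-n\big(K\eta/s+o(1)\big)$$
for every $v$ that is constant on clusters. Let $n\to\infty$, then $\varepsilon\to0$, then $s\to0$. This proves (5).

*Step 3: proof of (6).* The targets are also columns of each other's matrices, so we first decouple them. Assign the points independently and uniformly to $\lfloor\sqrt N\rfloor$ groups, independently of the data. W.h.p. each group has at least $\sqrt N/2$ members.

For $i$ in a group $G$, form $\tilde Y_i$ from $Y_i$ by replacing the points of $G$, and their masks, by independent copies. Given $\Omega_i$, the matrix $\tilde Y_i$ has the law of $Y_i$. So (18) holds for it too.

Condition on everything except the original Gaussian points of $G$. For fixed $u,v\in\{\pm1\}^N$, the sum
$$\sum_{i\in G}\big(F_{1+su_iv}(x_i,\tilde Y_i)-\Psi_{1+su_iv}(\tilde Y_i)\big)$$
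is centered and $K_\varepsilon\sqrt{n|G|}$-Lipschitz in these points. It is below $-n^{7/8}|G|$ with probability at most $2\exp(-n^{5/4}/K_\varepsilon)$. Take a union bound over the groups and the $4^N$ pairs $(u,v)$, and use (18) and Lemma 6. Writing $\ell(i)$ for the cluster of $i$, w.h.p. for all $u,v$,
$$\sum_iF_{1+su_iv}(x_i,\tilde Y_i)\ge n\sum_iV_{\ell(i)}+s\,v^\top\overline Wu-n^2\big(K\eta+o(1)\big). \tag{21}$$

For an upper bound, test the $i$-th program with $\hat c_i$ after setting to zero its part $\hat c_{i,G}$ in the group of $i$. The residual is $Y_i\hat c_{i,G}$. So (20) holds for $\tilde Y_i$ with an additional term $K_\varepsilon\|\hat c_{i,G}\|^2$. By (4), the sum of these terms has mean at most $K_\varepsilon n^{3/2}$ over the random groups, so it is $o(n^2)$ w.h.p.

Together with (19) and (21), this gives, for all $u,v$,
$$\sum_iu_i\big\langle v,|\hat c_i|-\overline We_i\big\rangle\ge-n^2\big(K\eta/s+o(1)\big).$$
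Replace $u$ by $-u$, and take the limits in the same order as in Step 2. This proves (6). ∎
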